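\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{A short proof of BFGS convergence for convex functions smooth near the iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Lewis proved that the BFGS method minimizes a possibly nonsmooth convex function when the iterates stay safely inside a region where the Hessian is continuous and positive definite. Their proof combines an extension theorem for convex functions with Powell's 1976 convergence theorem. We give a short, self-contained proof that uses neither, and that also avoids the classical trace estimate. A locally Lipschitz gradient in the region suffices.
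\end{abstract}

\section{Introduction}
The global convergence theory of the BFGS quasi-Newton method with inexact line searches starts with Powell's theorem \cite{powell} for twice continuously differentiable convex functions. Experiments show that the method often succeeds without smoothness \cite{lewis-overton}. Guo and Lewis \cite{guo-lewis} gave a partial explanation: under a positive-definiteness assumption, smoothness is needed only around the closure of the sequence of iterates.

The function $f(u,v)=u^2+|v|$ shows why such a statement needs proof. Even if the iterates keep well away from the line $v=0$, the steps between them may cross it. The change in the gradient is then no longer an average Hessian times the step, as the smooth analysis requires. Guo and Lewis respond by changing the function. They modify it twice to make the nonsmooth set compact, smooth out that set using an extension theorem of Yan \cite{yan}, apply Powell's theorem to the resulting functions, and pass to a limit. We know of no simpler proof of their theorem in the literature.

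Powell's theorem in turn rests on the trace and determinant of the approximate Hessians. The shortest proofs we know use the potential function of Byrd and Nocedal \cite{byrd-nocedal}; see \cite{ding} for a recent version, with rates, for globally Lipschitz gradients. In the nonsmooth case, Xie \cite{xie} has recently proved convergence for several structured classes, including all norms and the example above, and has shown that the method can fail on a convex polyhedral function. That analysis handles iterates that approach kinks. It tracks all the elementary symmetric functions of the eigenvalues of the BFGS matrix, together with a quadratic form in its inverse.

Our argument leaves the function unchanged, and needs no matrix inverse, trace or potential function. Convexity bounds the change in the gradient even across a kink, and so the least eigenvalue of the $k$th BFGS matrix is at least a constant times $1/k$. If the gradients stayed away from zero, the Armijo condition would then force the average step size to zero. The determinant would therefore decay exponentially, contradicting the same eigenvalue bound. The proof invokes no earlier convergence result, and it yields the theorem of Guo and Lewis under weaker hypotheses.

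\section{BFGS sequences}
Throughout, $U\subset\R^n$ is open and convex, $\|\cdot\|$ is the Euclidean norm, and $\cl(x_k)$ is the closure in $\R^n$ of the set of terms of a sequence. We use the following notion from \cite{guo-lewis}.

\begin{defn}
A sequence $(x_k)_{k\ge0}$ in $U$ is a \emph{BFGS sequence} for $f\colon U\to\R$ if the gradients $g_k=\nabla f(x_k)$ exist and are nonzero, and the following holds for some constants $0<\mu<\nu<1$ and some symmetric positive-definite matrix $H_0$. With $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and
\[
P_k=I-\frac{s_ky_k^T}{s_k^Ty_k},\qquad
H_{k+1}=P_kH_kP_k^T+\frac{s_ks_k^T}{s_k^Ty_k},
\]
we have, for every $k$,
\begin{align}
H_kg_k&\in-\R_+s_k, \label{direction}\\
f(x_{k+1})&\le f(x_k)+\mu g_k^Ts_k, \label{armijo}\\
g_{k+1}^Ts_k&\ge\nu g_k^Ts_k. \label{wolfe}
\end{align}
\end{defn}

Suppose that $H_k$ is positive definite. Then (\ref{direction}) says that $s_k=-t_kH_kg_k$ for some \emph{step size} $t_k>0$. In terms of the predicted decrease
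\[
d_k=-g_k^Ts_k=t_k\,g_k^TH_kg_k>0,
\]
the Armijo condition (\ref{armijo}) and the Wolfe condition (\ref{wolfe}) read
\begin{equation}\label{search}
f(x_k)-f(x_{k+1})\ge\mu d_k
\qquad\text{and}\qquad
s_k^Ty_k\ge(1-\nu)d_k.
\end{equation}

We need two classical facts about the update, which we prove directly from the definition. The factorization in the proof is the product form of Brodlie, Gourlay and Greenstadt \cite{brodlie}.

\begin{lem}\label{update}
Along a BFGS sequence, each matrix $H_k$ is positive definite. If $\lambda_k$ denotes its least eigenvalue, then
\[
\frac1{\lambda_{k+1}}\le\frac1{\lambda_k}+\frac{\|y_k\|^2}{s_k^Ty_k}
\qquad\text{and}\qquad
\det H_{k+1}\le\frac{t_k}{1-\nu}\det H_k.
\]
\end{lem}

\begin{proof}
Assume inductively that $H_k$ is positive definite, so that (\ref{search}) holds, and drop the subscript $k$. Any $z\in\R^n$ satisfies $z=P^Tz+\frac{s^Tz}{s^Ty}\,y$. By the triangle and Cauchy--Schwarz inequalities,
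\[
\|z\|^2\le
\Big(\frac1\lambda+\frac{\|y\|^2}{s^Ty}\Big)
\Big(\lambda\|P^Tz\|^2+\frac{(s^Tz)^2}{s^Ty}\Big).
\]
The last factor is at most $z^TH_{k+1}z$. This proves both the positive definiteness of $H_{k+1}$ and the first inequality.

Next, set $W=P+c\,sg^T$, where $c=\sqrt{t/(d\,s^Ty)}$. Since $Ps=0$, we have $PHg=0$, and so
\[
WHW^T=PHP^T+c^2(g^THg)\,ss^T=H_{k+1}.
\]
The rule $\det(I+sb^T)=1+b^Ts$, with $b=cg-y/s^Ty$, gives $\det W=-cd$. Hence $\det H_{k+1}/\det H=td/s^Ty\le t/(1-\nu)$.
\end{proof}

In particular, (\ref{search}) holds for all $k$, and the values $f(x_k)$ strictly decrease. Every tail of a BFGS sequence is again a BFGS sequence.

\subsubsection*{Example: approaching a kink}
For the Euclidean norm on $\R^2$, repeatedly rotating a unit vector through $\pi/3$ and halving it produces a BFGS sequence \cite{lewis-overton}. Here $\|y_k\|=1$ and $s_k^Ty_k=\frac34\,2^{-k}$, so the ratio $\|y_k\|^2/s_k^Ty_k$ in Lemma \ref{update} blows up as the iterates approach the kink at zero. We shall see that merely stepping over a kink causes no such blow-up.

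\section{Main result}
Our aim is the following result, which is \cite[Theorem 3.3]{guo-lewis}.

\begin{thm}[Guo and Lewis, 2017]\label{GL}
Let $(x_k)$ be a BFGS sequence for a convex function $f\colon U\to\R$ whose level set $\{x\in U:f(x)\le f(x_0)\}$ is bounded. Suppose that $\nabla^2f$ is continuous and positive definite on an open set $V$, where $\cl(x_k)\subset V\subset U$ and $\inf_Vf=\min f$. Then $f(x_k)\to\min f$.
\end{thm}

Under these hypotheses the sequence is bounded, because its values decrease, and $\nabla f$ is locally Lipschitz on $V$. We need nothing more, so Theorem \ref{GL} is a special case of the next result.

\begin{thm}\label{main}
Let $(x_k)$ be a bounded BFGS sequence for a convex function $f\colon U\to\R$. Suppose that $f$ has a locally Lipschitz gradient on an open set $V$, where $\cl(x_k)\subset V\subset U$. Then $f$ attains its minimum, and $f(x_k)\to\min f$.
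\end{thm}

\begin{proof}
If $\nabla f$ vanishes at a point of the compact set $C=\cl(x_k)$, then that point minimizes $f$, and by continuity the decreasing values $f(x_k)$ tend to $\min f$. Otherwise there is a constant $\gamma>0$ with $\|g_k\|^2\ge\gamma$ for all $k$. We show that this is impossible.

\medskip\noindent
\emph{Step 1: the least eigenvalue decays slowly.}
Choose $r>0$ so that the compact set $K=\{x+h:x\in C,\ \|h\|\le r\}$ lies in $V$. On $K$ the gradient is bounded and Lipschitz. Let $L$ be a Lipschitz constant, large enough that $\|y_k\|\le Lr$ for all $k$. For $h=y_k/L$, the segment from $x_k$ to $x_k+h$ lies in $K$. Using the Lipschitz bound on this segment, and then convexity twice, we obtain
\begin{align*}
f(x_k)+g_k^Th+\tfrac L2\|h\|^2
&\ge f(x_k+h)\\
&\ge f(x_{k+1})+g_{k+1}^T(h-s_k)\\
&\ge f(x_k)+g_k^Ts_k+g_{k+1}^T(h-s_k).
\end{align*}
Rearranging gives $s_k^Ty_k\ge y_k^Th-\frac L2\|h\|^2=\|y_k\|^2/(2L)$. With $M=\max\{2L,1/\lambda_0\}$, Lemma \ref{update} now shows that
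\begin{equation}\label{eigen}
\lambda_k\ge\frac1{M(k+1)}\qquad(k=0,1,2,\ldots).
\end{equation}

\medskip\noindent
\emph{Step 2: the average step size tends to zero.}
By (\ref{search}) and (\ref{eigen}),
\[
f(x_k)-f(x_{k+1})\ge\mu t_k\,g_k^TH_kg_k\ge\frac{\mu\gamma}{M}\cdot\frac{t_k}{k+1}.
\]
Since $f$ is bounded on $C$, the series $\sum_k t_k/(k+1)$ converges. For $m<N$ we have
\[
a_N:=\frac1N\sum_{k<N}t_k\le\frac1N\sum_{k<m}t_k+\sum_{k\ge m}\frac{t_k}{k+1}.
\]
Letting $N\to\infty$ and then $m\to\infty$ shows that $a_N\to0$.

\medskip\noindent
\emph{Step 3: the determinant decays too fast.}
By (\ref{eigen}), Lemma \ref{update} and the arithmetic--geometric mean inequality,
\[
\frac1{M^n(N+1)^n}\le\det H_N
\le\det H_0\prod_{k<N}\frac{t_k}{1-\nu}
\le\Big(\frac{a_N}{1-\nu}\Big)^N\det H_0.
\]
For large $N$ the right-hand side is at most $2^{-N}\det H_0$, while the left-hand side decays only polynomially. This is a contradiction.
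\end{proof}

The ingredients of this proof have a long history. The chain of inequalities in Step 1 is the textbook proof that a Lipschitz convex gradient is cocoercive \cite[Theorem 2.1.5]{nesterov}, a fact due to Baillon and Haddad \cite{baillon-haddad}. What matters here is that it uses smoothness only on a short segment in the direction $y_k$, and not along the step $s_k$. Drori \cite{drori} localizes the same argument on open convex sets, and Xie \cite[Theorem 3]{xie} similarly turns a one-point quadratic bound into a directional secant bound across kinks. The averaging in Step 2 is Kronecker's lemma. The use of the determinant to control the product of the step sizes goes back to Powell \cite{powell}; see also \cite{byrd-nocedal-yuan}.

One could follow the inequality $\|y_k\|^2\le2L\,s_k^Ty_k$ with the classical analysis in \cite{powell,byrd-nocedal,ding}. That analysis derives the update for $H_k^{-1}$ and exploits a negative term in its trace, in order to bound $g_k^TH_kg_k/\|g_k\|^2$ below by a constant, on average. Steps 2 and 3 show that this refinement is unnecessary. The crude bound (\ref{eigen}) loses a factor of $k$, and the summability of the decreases in $f$ absorbs the loss. We have not seen this shortcut used for BFGS with a Wolfe line search, although linear growth of the approximate Hessians is known to suffice for trust region methods \cite{powell-trust}. Unlike \cite{ding}, we derive no convergence rate, and unlike the smoothing technique of \cite{guo-lewis}, our argument is specific to BFGS.

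The next consequence allows nonsmoothness at the minimizers. For compact level sets it contains Powell's theorem, in which $f$ is $C^2$ throughout $U$, as well as \cite[Corollary 3.5 and Theorem 4.1]{guo-lewis}.

\begin{cor}\label{minimizers}
Let $(x_k)$ be a BFGS sequence for a convex function $f\colon U\to\R$ whose level set $\{x\in U:f(x)\le f(x_0)\}$ is compact. If $f$ has a locally Lipschitz gradient on the set
\[
V=\{x\in U:\min f<f(x)<f(x_0)\},
\]
then $f(x_k)\to\min f$.
\end{cor}

\begin{proof}
The convex function $f$ is continuous, so $V$ is open. Suppose that the values $f(x_k)$ decrease to a limit $\ell>\min f$. The BFGS sequence $(x_k)_{k\ge1}$ then lies in the compact subset $\{x\in U:\ell\le f(x)\le f(x_1)\}$ of $V$. Theorem \ref{main} gives the contradiction $\ell=\min f$.
\end{proof}

\section{Special cases}
The Euclidean norm and the function $u^2+|v|$ have singular Hessians, so they fall outside Theorem \ref{GL}. Guo and Lewis treat them by constructing explicit smoothings \cite[Section 4]{guo-lewis}. With Theorem \ref{main}, no construction is needed.

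\begin{cor}
Let $f\colon\R^n\to\R$ be the distance to a nonempty compact convex set $Q$. Then $f(x_k)\to0$ along every BFGS sequence for $f$. In particular, BFGS sequences for the Euclidean norm tend to the origin.
\end{cor}

\begin{proof}
The function $f$ is convex, with compact level sets. Outside $Q$ its gradient is $(x-p(x))/f(x)$, where $p$ is the nearest-point projection onto $Q$. Both $p$ and $f$ are Lipschitz, so this gradient is locally Lipschitz, and Corollary \ref{minimizers} applies. For the norm, take $Q=\{0\}$.
\end{proof}

Finally we return to the example in the introduction, and recover \cite[Corollary 4.5]{guo-lewis}.

\begin{cor}
Every BFGS sequence for $f(u,v)=u^2+|v|$ on $\R^2$ has a limit point with $v=0$.
\end{cor}

\begin{proof}
The sequence is bounded, and it lies in $V=\{(u,v):v\ne0\}$ because $f$ is differentiable at each iterate. If all its limit points were in $V$, Theorem \ref{main} would give $f(x_k)\to0$. The sequence would then converge to the origin, which is not in $V$.
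\end{proof}

For this function the whole sequence in fact converges to the origin, as Guo and Lewis conjectured and Xie proved \cite[Corollary 1]{xie}. That result requires control of the iterates as they approach the kink, which our argument does not provide.

\end{document}
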